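\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\title[Contextual convex bandits from offline regression]{Optimal Contextual Convex Bandits in Polynomial Time from Few Offline Regressions}
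\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We reduce contextual bandits with $d$-dimensional actions and convex mean losses to offline regression. For a realizable class $\cF$, the expected regret over $T$ rounds is $\widetilde O(d\sqrt{T\ln|\cF|})$, which is minimax optimal up to logarithms. The algorithm calls the regression oracle $\widetilde O(d^2)$ times in total and otherwise spends $\mathrm{poly}(d,\ln T)$ time per round. It needs no smoothness, curvature or coverage condition, and it adapts to an unknown level of misspecification. The method runs Newton steps on fitted models at each context. It revises these steps on a dyadic schedule, which prevents biased regression errors from accumulating.
\end{abstract}

\maketitle

\section{Problem formulation}

Contextual bandit algorithms for rich model classes usually delegate estimation to a regression oracle, which may be online or offline. An online oracle must predict well along any sequence of inputs. This makes it easy to build on, since it is accountable for whichever action is tried next. It is, however, hard to implement and must be updated in every round. An offline oracle only has to generalize from an i.i.d.\ sample. Least squares qualifies, and the model can be refitted rarely. Its weakness is that it promises nothing about actions outside the sample distribution.

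For finitely many actions, and for losses linear in the action, this weakness costs essentially nothing in regret \cite{SX,XZ}. For convex losses it is a real obstacle, because accuracy under one action distribution does not control a convex function elsewhere. This leads to the question:

\medskip
\emph{Does offline regression suffice for optimal regret, at polynomial computational cost, when the loss is only known to be convex in the action?}
\medskip

We prove that it does, and that the number of regressions need only grow polylogarithmically with the horizon.

\subsection*{Motivating example}

A service operator reads a description of the coming day and then sets $d$ capacity levels. At the end of the day it sees one number, the total cost. Both idle capacity and unmet demand are charged, so the expected cost is convex in the capacities. It may have kinks and flat directions, and these vary from day to day. Its dependence on the description is complicated and is best left to a general-purpose regression method. The operator would like to use that method as it stands, retrain it occasionally, and avoid expensive experiments.

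\subsection*{Problem formulation}

Let $\cX$ be a measurable space of contexts and let $\cA\subset\R^d$ be a convex body. In each round $t=1,\dots,T$, where $T\ge2$ is known, a context $x_t$ is drawn independently from an unknown law $\nu$. The learner sees $x_t$, selects $a_t\in\cA$ and observes a loss $y_t$. Given the past and $(x_t,a_t)$, the law of $y_t$ is a fixed unknown function of $(x_t,a_t)$, with mean $f(x_t,a_t)$. The regret is
\[
\Reg_T=\sum_{t=1}^T\Big(f(x_t,a_t)-\inf_{a\in\cA}f(x_t,a)\Big).
\]
We assume that $f(x,\cdot)$ is convex. Everything else the learner knows about $f$ comes from an offline oracle whose mean squared error on $n$ samples is at most $D/n+\eps_0^2$. For a finite class $\cF$ containing $f$, one has $D=O(\ln(2|\cF|))$ and $\eps_0=0$.

\subsection*{Our work}

Theorem \ref{thm:main} gives an algorithm with
\[
\E[\Reg_T]=\widetilde O\big(d\sqrt{DT}+d\,\eps_0T\big).
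\]
It makes $\widetilde O(d^2)$ oracle calls, takes $\mathrm{poly}(d,\ln T)$ time to choose an action, and does not know $\eps_0$. The fitted models need not be convex or even continuous, and we only evaluate them at points. Theorem \ref{thm:lower} shows that the rate $d\sqrt{T\ln|\cF|}$ cannot be improved beyond logarithms by any algorithm, efficient or not.

We never minimize a fitted model. Each context runs its own Newton method, which samples actions from a Gaussian around its current iterate and reads a gradient and a curvature matrix from the model. One regression serves one step at all contexts. About $d^2$ steps halve the optimality gap.

The difficulty is that regression errors are biased. They may point the same way in every step, and the minimizer may be about $d$ standard deviations from the iterate. A direct analysis therefore asks for relative accuracy $1/d$ in each step. That takes order $d^4$ samples in all and leads to regret $d^2\sqrt{DT}$.

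We use only coarse accuracy in each step. Whenever a dyadic block of $m$ steps ends, we \emph{replay} it: we sample from the mixture of its $m$ Gaussians, fit one new model, and recompute the contributions of all $m$ steps from that model. The block's total error is then of order $\sqrt m$, as it would be for independent noise. An error that is inserted and later withdrawn does harm only in proportion to the distance the iterate travels in between. Convexity makes this distance $\widetilde O(\sqrt m)$ on average. The sample size drops to order $d^2$, which gives the optimal rate.

\subsection*{Our approach and closest related work}

We know of no published algorithm for this problem with regret $\mathrm{poly}(d)\sqrt{DT}$ from an offline oracle. Two lines of work are closest.

\subsubsection*{Contextual bandits with regression oracles}

Reductions to online regression cover finite and linear action spaces \cite{FR,ZFLM}. Reductions to offline regression cover the same cases \cite{SX,XZ}. Qin and Zhang \cite{QZ} extend the latter to classes of bounded per-context eluder dimension and to smoothed regret. These offline methods rely on an action distribution that covers all plausible actions, and convex functions admit no such distribution. Indeed, for every distribution on the unit ball, some unit vector $\theta$ has $\P(\ip\theta a>1/2)\le e^{-d/8}$. The convex functions $0$ and $(2\ip\theta a-1)_+$ then differ by $1$ at $\theta$, but by at most $e^{-d/8}$ in mean square.

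With an \emph{online} oracle, the decision-estimation framework \cite{FKQR} and the exploratory distributions of \cite{L20} give $\widetilde O(d^2\sqrt{T\ln|\cF|})$ for convex losses. This route requires solving a min-max problem over convex functions in each round. Online estimation also cannot in general be obtained efficiently from offline estimation \cite{FHQR}. For losses that are H\"older in the context, see \cite{ALPT}.

We represent a policy by rerunning an update rule on stored models at the current context. This device appears in \cite{XZ,STZ,LM}. In particular, Szpruch, Treetanthiploet and Zhang \cite{STZ} take pointwise gradient steps on fitted models with continuous actions, and impose curvature only on the true reward. They assume smoothness, a Polyak--\L ojasiewicz inequality, and an exploration policy that identifies the whole model parameter. Our rule for thinning costly actions is a form of inverse gap weighting \cite{AL,FR}.

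\subsubsection*{Bandit convex optimization}

Without contexts, regret $\mathrm{poly}(d)\sqrt T$ goes back to \cite{AFHKR}. Our Newton step is a variant of those of Lattimore and Gy\"orgy \cite{LG} and Fokkema et al.\ \cite{FHLM}, which attain $\widetilde O(d^{3/2}\sqrt T)$ under unbiased noise. Our extension of a loss beyond the action set follows \cite{FHLM,Lbook}.

Bakhtiari et al.\ \cite{BJLR} recently proved $\widetilde O(d^{3/2}\sqrt T)$ for adversarial losses. This is the bound that an information ratio of order $d^2$ yields, and such a ratio would also give $d\sqrt{T\ln|\cF|}$ along the online route above. Our contribution is to reach that rate with an offline oracle, few calls and little computation. Our lower bound uses functions of the kind constructed in \cite{BLS}; see also \cite{RL}.

Stochastic convex bandits without an oracle have regret $\Omega(d^{4/3}\sqrt T)$ for large $T$ \cite{RH}. A reduction that inherits the regret of a single-context algorithm therefore cannot give our bound.

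Finally, our dyadic bookkeeping is that of tree aggregation in differential privacy \cite{DNPR,CSS,ST}. There the node errors are independent and centered. Here they are arbitrary.

\subsection*{Notation}

We write $|v|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For symmetric $H$, the matrix $H_+$ is obtained by setting the negative eigenvalues to zero. The map $H\mapsto H_+$ is $1$-Lipschitz for $\|\cdot\|_F$, and $|H_+v|\le|Hv|$. The vector $Z$ is standard Gaussian in $\R^d$. All functions are measurable. The letters $C,c$ denote positive absolute constants whose values may change.

\section{Main results}

We first state the two assumptions. We then describe an estimation procedure and an optimization method, and combine them.

\begin{Assumption}\label{as:convex}
$\cA$ contains the unit ball and is contained in the ball of known radius $\rho$, both centered at $0$. For every $x$, the function $f(x,\cdot):\cA\to[0,1]$ is convex.
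\end{Assumption}

By John's theorem, an affine change of coordinates achieves $\rho\le d$.

\begin{Assumption}\label{as:oracle}
There are a known $D\ge1$ and a possibly unknown $\eps_0\ge0$ with the following property. Let $\pi$ be any Markov kernel from $\cX$ to $\cA$, and let $n\le T$. Given $n$ independent triples $(x,a,y)$ with $x\sim\nu$ and $a\sim\pi(\cdot|x)$, the oracle returns $\hat f:\cX\times\cA\to[0,1]$ with
\[
\E\big[(\hat f(x,a)-f(x,a))^2\big]\le\cE(n)\coloneqq D/n+\eps_0^2 .
\]
The expectation is over the sample and a fresh pair $(x,a)$ with the same law.
\end{Assumption}

\begin{Example}\label{ex:ls}
Suppose $y_t\in[0,1]$, and let $\cF$ be a finite class of functions $\cX\times\cA\to[0,1]$. Least squares over $\cF$ satisfies (H.\ref{as:oracle}) with $D=C\ln(2|\cF|)$ and $\eps_0^2=3\min_{g\in\cF}\sup|g-f|^2$. Section \ref{sec:ls} recalls the argument.
\end{Example}

Slower rates are covered too. An oracle with error $n^{-\beta}$, where $\beta\le1$, satisfies (H.\ref{as:oracle}) with $D=T^{1-\beta}$.

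Fix a sufficiently large absolute constant $C_0$, and set
\[
\Lambda=\lceil C_0\ln(2dT\rho)\rceil,\quad
Q=2^{\lceil\log_2(d^2\Lambda^{18})\rceil},\quad
\eta=\Lambda^{-3},\quad \lambda=\eta/\sqrt Q,\quad N=e^{\Lambda/2}.
\]
The constants $C$ in the proofs do not depend on $C_0$. We may thus assume that $\Lambda$ exceeds any given one of them. We may also assume that each fixed polynomial in $d,T,\rho,\Lambda$ appearing below is at most $e^{\Lambda/4}$.

\subsection{Estimation at low regret}

Suppose we have a scale $\Delta\in(0,1/2]$, a fallback policy $\phi:\cX\to\cA$, and a guess $V:\cX\to[-1/2,\infty)$ of the optimal loss. Define the shifted loss
\begin{equation}\label{eq:h}
h(x,a)=\max\{f(x,a)-V(x)+2\Delta,\ \Delta\}\in[\Delta,3].
\end{equation}
It is convex in $a$. We want to learn $h$ to relative accuracy under a kernel $\pi$ that may propose very poor actions, while paying only about $\Delta$ per round.

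\begin{Algorithm}[$\textsc{Estimate}(\pi,n)$]\label{alg:est}
Set $u^0\equiv3$. For $i=0,\dots,\Lambda-1$:
\begin{enumerate}
\item In each of the next $n$ rounds, observe $x$ and draw $a\sim\pi(\cdot|x)$. Play $a$ with probability $\Delta/u^i(x,a)$, and play $\phi(x)$ otherwise.
\item Call the oracle on these rounds. Let $\hat h$ be given by \eqref{eq:h} with the output $\hat f$ in place of $f$, and set $u^{i+1}=(u^i+\hat h)/2$.
\end{enumerate}
Return $u=u^\Lambda$.
\end{Algorithm}

All the functions $u^i$ take values in $[\Delta,3]$.

\begin{Proposition}\label{prop:est}
Assume (H.\ref{as:convex}) and (H.\ref{as:oracle}), and let $n\le T$. For a fresh pair $x\sim\nu$, $a\sim\pi(\cdot|x)$ and every $i\le\Lambda$,
\[
\E\Big[\frac{(u-h)^2}{u^2}\Big]\le\frac{7\cE(n)}{\Delta^2},
\qquad
\E\Big[\frac{\Delta}{u^i}\,h\Big]\le\Delta+\sqrt{6\cE(n)} .
\]
\end{Proposition}

We prove this in Section \ref{sec:est}.

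\subsection{Newton steps with replay}

This subsection concerns a single function on $\R^d$ and involves no contexts. Fix $\Delta\in[1/T,1/2]$ and a Gaussian $\gamma=\cN(\mu,P^{-1})$. For $u:\R^d\to[\Delta,\infty)$ and $s\in[\Delta,4N]$, put
\[
W_{u,s}(z)=\ln\Big(1+\frac{\min\{u(\mu+P^{-1/2}z),N\}}{s}\Big)\in[0,\Lambda-1].
\]
There is a unique $s\in[\Delta,4N]$ with $\E W_{u,s}(Z)=1/4$, by continuity and strict monotonicity. For this $s$, the \emph{exact moments} of $u$ under $\gamma$ are
\begin{equation}\label{eq:moments}
g=\E[W_{u,s}(Z)Z],\qquad H=\E[W_{u,s}(Z)(ZZ^\top-I)].
\end{equation}
A pair $(g,H)$ with $H$ symmetric is a pair of \emph{accurate moments} if the following holds for some $s\in[\Delta,4N]$: we have $|\E W_{u,s}(Z)-1/4|\le1/Q$, and both equations in \eqref{eq:moments} hold up to $1/Q$, in the norms $|\cdot|$ and $\|\cdot\|_F$. Because of the logarithm in $W_{u,s}$, such moments can be computed from $\mathrm{poly}(d,\Lambda)$ values of $u$ (Lemma \ref{lem:mc}).

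Moments define the convex quadratic
\[
q_\gamma(a;g,H)=\eta\Big(\ip gv+\frac\lambda2v^\top H_+v\Big),\qquad v=P^{1/2}(a-\mu).
\]
For $k\ge1$, let $m(k)$ be the largest power of two dividing $k$, and let $B_k=\{k-m(k)+1,\dots,k\}$. Note that
\begin{equation}\label{eq:sums}
\sum_{k\le Q}m(k)\le Q\Lambda,\qquad\sum_{k\le Q}m(k)^2\le2Q^2 .
\end{equation}

\begin{Algorithm}[Newton steps with replay]\label{alg:newton}
Set $\Psi_0(a)=|a|^2/(2\rho^2)$. For $k=1,\dots,Q$:
\begin{enumerate}
\item Let $\mu_k$ and $P_k$ be the minimizer and the Hessian of $\Psi_{k-1}$. Let $\gamma_k=\cN(\mu_k,P_k^{-1})$.
\item Submit the mixture $\bar\gamma_k=m(k)^{-1}\sum_{j\in B_k}\gamma_j$, and receive a function $u_k:\R^d\to[\Delta,\infty)$.
\item For each $j\in B_k$, compute accurate moments $(g_{kj},H_{kj})$ of $u_k$ under $\gamma_j$. Set
\[
\Psi_k=\Psi_{k-m(k)}+\sum_{j\in B_k}q_{\gamma_j}(\cdot\,;g_{kj},H_{kj}).
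\]
\end{enumerate}
\end{Algorithm}

The next theorem is deterministic. The answers $u_k$ may be chosen by an adversary.

\begin{Theorem}\label{thm:newton}
Let $h:\R^d\to[\Delta,\infty)$ be convex and $12T$-Lipschitz. Suppose it has a minimizer $a^\star$ with $|a^\star|\le\rho$ and $h^\star\coloneqq h(a^\star)\le3$. Put $\delta_k^2=\int(\ln u_k-\ln h)^2\,d\bar\gamma_k$. If
\begin{equation}\label{eq:budget}
\sum_{k=1}^Qm(k)^2\delta_k^2\le Q\Lambda^{-15},
\end{equation}
then the iterates of Algorithm \ref{alg:newton} satisfy
\[
\frac1Q\sum_{k=1}^Q\frac{h^\star}{h(\mu_k)}\ge\frac{19}{20}.
\]
\end{Theorem}

Section \ref{sec:newton} contains the proof. Up to logarithms, \eqref{eq:budget} asks that $\delta_k^2$ be of order $1/m(k)$ on average. A sample size proportional to $m(k)$ delivers this, and by \eqref{eq:sums} these sizes add up to $\widetilde O(d^2)$.

\subsection{The contextual algorithm and its regret}

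Gaussian samples may leave $\cA$, so we extend functions to all of $\R^d$. Let $\cA_0=(1-1/T)\cA$, and set
\[
p(a)=\min\{t\ge1:a\in t\cA_0\},\qquad\Pi(a)=a/p(a)\in\cA_0 .
\]
For a function $u$ on $\cA$, define
\[
\tilde u(a)=p(a)\,u(\Pi(a))+3T(p(a)-1),\qquad a\in\R^d .
\]

\begin{Algorithm}[Contextual replay]\label{alg:main}
Let $\eps=d\sqrt{D/T}$ and $J=\max\{0,\lfloor\log_2(1/\eps)\rfloor\}$. Set $V_1\equiv1/2$ and $\phi_1\equiv0$. In stage $\ell=1,\dots,J$, put $\Delta_\ell=2^{-\ell}$ and $n_\ell=\lceil D/(\eps\Delta_\ell)\rceil$, and use $(\Delta,V,\phi)=(\Delta_\ell,V_\ell,\phi_\ell)$ in the following steps.
\begin{enumerate}
\item Run Algorithm \ref{alg:newton} at all contexts in lockstep. In its $k$th step, let $\pi_k(\cdot|x)$ be the image under $\Pi$ of the mixture submitted at $x$. Compute $u=\textsc{Estimate}(\pi_k,m(k)n_\ell)$, and answer at $x$ with the extension of $u(x,\cdot)$. Then draw and store fresh Gaussian samples, shared by all contexts, and compute the moments from them as in Lemma \ref{lem:mc}.
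\item Let $b_k(x)=\Pi(\mu_k(x))$, and let $\pi(\cdot|x)$ be uniform on the list $b_1(x),\dots,b_Q(x)$. Compute $u=\textsc{Estimate}(\pi,n_\ell)$, and set
\[
\frac1{\bar u(x)}=\frac1Q\sum_{k=1}^Q\frac1{u(x,b_k(x))},\qquad
\psi(x)=\frac{\bar u(x)}Q\sum_{k=1}^Q\frac{b_k(x)}{u(x,b_k(x))}.
\]
\item If $\bar u(x)\le4\Delta_\ell$, \emph{accept} at $x$: set $\phi_{\ell+1}(x)=\psi(x)$ and $V_{\ell+1}(x)=V_\ell(x)-2\Delta_\ell+\bar u(x)$. Otherwise leave both values unchanged.
\end{enumerate}
After stage $J$, play $\phi_{J+1}$. Stop as soon as $T$ rounds have been played.
\end{Algorithm}

Since $\bar u\ge\Delta_\ell$, we always have
\begin{equation}\label{eq:drift}
-\Delta_\ell\le V_{\ell+1}-V_\ell\le2\Delta_\ell .
\end{equation}
Hence $V_\ell\ge-1/2$, as Algorithm \ref{alg:est} requires.

No function of $x$ is tabulated. The learner stores only the oracle outputs and the Gaussian samples. When a context arrives, it reruns the computations made so far at that one context. We count time in real arithmetic. Elementary functions, Gaussian and uniform draws, symmetric eigendecompositions, and evaluations of $p$ or of an oracle output each count as one operation.

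\begin{Theorem}\label{thm:main}
Under (H.\ref{as:convex}) and (H.\ref{as:oracle}), Algorithm \ref{alg:main} satisfies
\[
\E[\Reg_T]\le C\Lambda^{21}\,d\,\big(\sqrt{DT}+\eps_0T\big).
\]
It calls the oracle at most $Cd^2\Lambda^{20}$ times. Apart from these calls, it uses $\mathrm{poly}(d,\Lambda)$ operations per round.
\end{Theorem}

For a realizable finite class, Example \ref{ex:ls} gives regret $\widetilde O(d\sqrt{T\ln|\cF|})$. The following bound matches it.

\begin{Theorem}\label{thm:lower}
Let $\cA$ be the unit ball. Suppose that $d\ge32\ln(48T)$, $\ln M\ge C\ln(2dT)$ and $T\ge d^4\ln M$. There are a context distribution and a class $\cF$ of at most $M$ functions satisfying (H.\ref{as:convex}) with the following property. For every algorithm, some $f\in\cF$ with Bernoulli losses gives
\[
\E[\Reg_T]\ge\frac{c\,d\sqrt{T\ln M}}{\ln^{3/2}(2dT)} .
\]
\end{Theorem}

Sections \ref{sec:main} and \ref{sec:lower} prove these theorems.

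\begin{Remark}
If $d<32\ln(48T)$, the factor $d$ in the upper bound is itself logarithmic. The powers of $\Lambda$ are large and have not been optimized. We do not claim that $\widetilde O(d^2)$ is the smallest number of calls compatible with optimal regret.
\end{Remark}

\section{Proofs of main results}

\subsection{Proof of Proposition \ref{prop:est}}\label{sec:est}

Condition on the history before iteration $i$. The $n$ rounds of that iteration are i.i.d., and their action law dominates $(\Delta/u^i)\pi$. Since $|\hat h-h|\le|\hat f-f|$, (H.\ref{as:oracle}) gives
\[
\E\big[(\hat h-h)^2/u^i\big]\le\cE(n)/\Delta .
\]
From $u^{i+1}\ge u^i/2$ and $(y+z)^2\le\frac32y^2+3z^2$ we obtain
\begin{equation}\label{eq:contract}
\frac{(h-u^{i+1})^2}{u^{i+1}}\le\frac{\big((h-u^i)+(h-\hat h)\big)^2}{2u^i}
\le\frac34\,\frac{(h-u^i)^2}{u^i}+\frac32\,\frac{(h-\hat h)^2}{u^i}.
\end{equation}
Iterating gives $\E[(h-u)^2/u]\le3(3/4)^\Lambda+6\cE(n)/\Delta\le7\cE(n)/\Delta$, because $\cE(n)\ge1/T$. As $u\ge\Delta$, the first claim follows.

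The outer inequality in \eqref{eq:contract} remains true when $h-u^{i+1}$ and $h-u^i$ are replaced by their positive parts. Since $(h-u^0)_+=0$, we get $\E[(h-u^i)_+^2/u^i]\le6\cE(n)/\Delta$ for all $i$. Finally,
\[
\frac{\Delta h}{u^i}\le\Delta+\Big(\Delta\,\frac{(h-u^i)_+^2}{u^i}\Big)^{1/2},
\]
and Jensen's inequality gives the second claim. \qed

\subsection{Proof of Theorem \ref{thm:newton}}\label{sec:newton}

We use two lemmas, which are proved in Sections \ref{sec:step} and \ref{sec:stable}. The first describes a single exact step.

\begin{Lemma}\label{lem:step}
Let $h$ be as in Theorem \ref{thm:newton}. Let $\gamma=\cN(\mu,P^{-1})$ satisfy $P\succeq\rho^{-2}I$ and $|\mu-a^\star|_P\le2\sqrt Q$. Let $(g,H)$ be the exact moments of $h$ under $\gamma$, and write $q=q_\gamma(\cdot\,;g,H)$ and $\tau=\tr H_+$. Then $h(\mu)\le N$ and
\begin{equation}\label{eq:stepstar}
q(a^\star)\le\eta\Big(2\tau+6\Lambda^{-2}-\frac{1-h^\star/h(\mu)}{64\Lambda}\Big).
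\end{equation}
Moreover, if $|b-\mu|_P\le2\sqrt Q$ and $h(b)\le2h(\mu)$, then
\begin{equation}\label{eq:stepb}
q(b)\le\eta(2\tau+3).
\end{equation}
\end{Lemma}

The second bounds the moments and their sensitivity to errors.

\begin{Lemma}\label{lem:stable}
Let $h$ be as in Theorem \ref{thm:newton}, and let $(g,H)$ be its exact moments under any $\gamma=\cN(\mu,P^{-1})$. Then $|g|\le\sqrt\Lambda$, $\|H\|_F\le\sqrt\Lambda$ and $\|HP^{1/2}\|\le12T^2$. If $(\hat g,\hat H)$ are accurate moments of $u$ under $\gamma$ and $\delta^2=\int(\ln u-\ln h)^2d\gamma$, then
\[
|\hat g-g|+\|\hat H-H\|_F\le C\Lambda(\delta+1/Q).
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:newton}]
Let $(g_j,H_j)$ be the exact moments of $h$ under $\gamma_j$. Put $q_j=q_{\gamma_j}(\cdot\,;g_j,H_j)$ and $\tau_j=\tr(H_j)_+$. The error of the $k$th answer and its size are
\[
e_k=\sum_{j\in B_k}\big(q_{\gamma_j}(\cdot\,;g_{kj},H_{kj})-q_j\big),\qquad
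E_k=\sum_{j\in B_k}\big(|g_{kj}-g_j|+\|H_{kj}-H_j\|_F\big).
\]
Lemma \ref{lem:stable} and Cauchy--Schwarz give $E_k\le C\Lambda m(k)(\delta_k+1/Q)$. By \eqref{eq:sums} and \eqref{eq:budget},
\begin{equation}\label{eq:E}
\sum_{k\le Q}E_k^2\le C\Lambda^2(Q\Lambda^{-15}+2)\le Q\Lambda^{-12}.
\end{equation}

Write $i^+=i+m(i)$ and $I(k)=\{i\ge1:i\le k<i^+\}$. The elements of $I(k)$ are the nonzero numbers obtained by clearing some trailing binary digits of $k$. Hence $|I(k)|\le\Lambda$ and $I(k)=\{k\}\cup I(k-m(k))$. By induction,
\begin{equation}\label{eq:Psi}
\Psi_k=\Psi_0+\sum_{j\le k}q_j+\sum_{i\in I(k)}e_i,\qquad
\Gamma_k\coloneqq\Psi_k-\Psi_{k-1}=q_k+e_k-\sum_{i:\,i^+=k}e_i .
\end{equation}
Thus $e_i$ is inserted in step $i$ and withdrawn in step $i^+$. Define $\mu_{Q+1}$ and $P_{Q+1}$ from $\Psi_Q$.

\medskip
\emph{Step 1: the metrics.}
Let $P_k^\star$ be the Hessian of $\Psi_0+\sum_{j<k}q_j$, and write $|\cdot|_k=|\cdot|_{P_k^\star}$. These norms are nondecreasing in $k$. We claim that
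\begin{equation}\label{eq:metric}
\tfrac12P_k^\star\preceq P_k\preceq2P_k^\star,\qquad k\le Q+1 .
\end{equation}
Suppose this holds for all indices below $k$. For $i<k$, the matrix
\[
\nabla^2e_i=\eta\lambda\sum_{j\in B_i}P_j^{1/2}\big((H_{ij})_+-(H_j)_+\big)P_j^{1/2}
\]
then lies between $\pm2\lambda E_iP_k^\star$. By \eqref{eq:E}, $2\lambda\sum_{i\in I(k-1)}E_i\le2\lambda(Q\Lambda^{-11})^{1/2}\le1/2$. This proves \eqref{eq:metric}. We also have $P_k\succeq\rho^{-2}I$, since all the quadratics added to $\Psi_0$ are convex.

\medskip
\emph{Step 2: the total curvature.}
We have $P_{k+1}^\star=P_k^\star+\eta\lambda P_k^{1/2}(H_k)_+P_k^{1/2}$. By Lemma \ref{lem:stable} and \eqref{eq:metric}, the increment has norm at most $24T^2\|P_k^\star\|^{1/2}$. So $\|P_k^\star\|^{1/2}$ grows by at most $12T^2$ per step, and $\rho^2\|P^\star_{Q+1}\|\le e^\Lambda$.

After conjugation by $(P_k^\star)^{-1/2}$, the increment has eigenvalues in $[0,1]$ and trace at least $\eta\lambda\tau_k/2$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, it raises $\ln\det P_k^\star$ by at least $\eta\lambda\tau_k/4$. Using $\sqrt Q\ge d\Lambda^9$, we conclude that
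\begin{equation}\label{eq:trace}
\eta\sum_{k\le Q}\tau_k\le\frac{4d\Lambda}\lambda=4d\Lambda^4\sqrt Q\le4Q\Lambda^{-5}.
\end{equation}

\medskip
\emph{Step 3: a distance inequality.}
Call a pair $r\le k$ \emph{flat} if $h(\mu_j)\ge h(\mu_r)/2$ for all $r\le j<k$. We prove by induction on $t\le Q+1$ that, for all $k\le t$,
\begin{equation}\label{eq:ind}
|\mu_k-a^\star|_k\le\sqrt Q,\qquad\text{and}\qquad|\mu_k-\mu_r|_k\le\sqrt Q\quad\text{if $(r,k)$ is flat}.
\end{equation}
The case $t=1$ holds because $|\mu_1-a^\star|_1\le1$. Assume \eqref{eq:ind} for some $t\le Q$.

For $i\le t$, let $\cB_i=\{a:|a-a^\star|_i\le2\sqrt Q\}$. These convex sets are nonincreasing in $i$, and $\mu_j\in\cB_i$ for $i\le j\le t$. If $a\in\cB_i$ and $j\in B_i$, then $\lambda|a-\mu_j|_{P_j}\le5\lambda\sqrt Q\le1$. Differentiating $e_i$ therefore shows that
\begin{equation}\label{eq:lip}
|\ip{\nabla e_i(a)}y|\le2E_i|y|_i\qquad\text{for all }a\in\cB_i,\ y\in\R^d .
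\end{equation}
For $i^+\le t$ and $j\le t$, define
\[
d_i=|\mu_{i^+}-\mu_i|_i,\qquad
\beta_j=E_j^2+\sum_{i:\,i^+=j}E_i^2,\qquad
\omega_j=\sum_{i:\,i^+=j}E_id_i ,
\]
and $z_j=\Lambda^{-5}+\Lambda\beta_j+\omega_j$. By \eqref{eq:E}, $\sum_j\beta_j\le2Q\Lambda^{-12}$.

The functions $\Psi_{j-1}$ and $\Psi_j$ are quadratic, with minimizers $\mu_j$ and $\mu_{j+1}$. Hence, for every $b$,
\begin{equation}\label{eq:identity}
\tfrac12|\mu_{j+1}-b|^2_{P_{j+1}}-\tfrac12|\mu_j-b|^2_{P_j}
=\Gamma_j(b)-\Gamma_j(\mu_j)+\tfrac12|\nabla\Gamma_j(\mu_j)|^2_{P_{j+1}^{-1}} .
\end{equation}
Here $\nabla q_j(\mu_j)=\eta P_j^{1/2}g_j$, and at most $\Lambda$ indices satisfy $i^+=j$. By Lemma \ref{lem:stable}, \eqref{eq:metric} and \eqref{eq:lip}, the last term of \eqref{eq:identity} is at most $C(\eta^2\Lambda+\Lambda\beta_j)\le Cz_j$.

Let $r<k\le t+1$. Consider either $b=a^\star$, or $b=\mu_r$ with $(r,k)$ flat. In both cases, \eqref{eq:ind} shows that Lemma \ref{lem:step} applies to $b$ in each of the steps $r,\dots,k-1$. It also shows that $b\in\cB_i$ for all $i<k$. Put $Y=\max_{r\le j\le k}|\mu_j-b|_j$.

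Fix $k'\in[r,k]$ and sum \eqref{eq:identity} over $j\in[r,k'-1]$. The exact quadratics contribute $\sum_jq_j(b)$, since $q_j(\mu_j)=0$. The errors contribute in two ways.
\begin{itemize}
\item If both $i$ and $i^+$ lie in the range, the values $e_i(b)$ cancel. What remains is $e_i(\mu_{i^+})-e_i(\mu_i)\le2E_id_i$. These terms total at most $2\sum_j\omega_j$.
\item If exactly one of them lies in the range, the contribution is at most $2E_iY$. Such an $i$ belongs to $I(r-1)\cup I(k'-1)$, so there are at most $2\Lambda$ of them. These terms total at most $2Y(2\Lambda\sum_j\beta_j)^{1/2}\le Y^2/8+16\Lambda\sum_j\beta_j$.
\end{itemize}
Together with \eqref{eq:metric}, this gives
\begin{equation}\label{eq:master}
\tfrac14|\mu_{k'}-b|_{k'}^2\le\tfrac18Y^2+|\mu_r-b|_r^2+\sum_{j=r}^{k'-1}\big(q_j(b)+Cz_j\big).
\end{equation}

\medskip
\emph{Step 4: the iterates move slowly.}
Let $c_j=\eta(2\tau_j+3)+z_j$. For a flat pair $(r,k)$ with $k\le t+1$, apply \eqref{eq:master} with $b=\mu_r$ and with $k'$ attaining $Y$. By \eqref{eq:stepb},
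\begin{equation}\label{eq:flat}
|\mu_k-\mu_r|_k^2\le C\sum_{j=r}^{k-1}c_j .
\end{equation}

Now take any $r<k\le t$. Starting from $r$, cut the interval whenever $h(\mu_j)$ first falls below half its value at the previous cut. Each piece is flat. Since $\Delta\le h(\mu_j)\le N$, there are at most $1+\log_2(N/\Delta)\le\Lambda$ pieces. By \eqref{eq:flat}, monotonicity of the norms and Cauchy--Schwarz,
\[
|\mu_k-\mu_r|_r^2\le C\Lambda\sum_{j=r}^{k-1}c_j .
\]
Apply this to each pair $(i,i^+)$ with $i^+\le t$. An index $j$ lies in $[i,i^+-1]$ only for $i\in I(j)$. Put $\Omega=\sum_{j\le t}\omega_j$. Then \eqref{eq:trace} gives
\[
\sum_{i:\,i^+\le t}d_i^2\le C\Lambda^2\sum_{j\le t}c_j\le C\Lambda^2(Q+\Omega).
\]
By Cauchy--Schwarz and \eqref{eq:E},
\[
\Omega=\sum_{i:\,i^+\le t}E_id_i\le C\Lambda^{-5}\sqrt{Q(Q+\Omega)}\le C\Lambda^{-5}(Q+\Omega).
\]
Hence $\Omega\le CQ\Lambda^{-5}$, and consequently
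\begin{equation}\label{eq:totals}
\sum_{j\le t}z_j\le CQ\Lambda^{-5},\qquad\sum_{j\le t}c_j\le CQ\Lambda^{-3}.
\end{equation}

\medskip
\emph{Step 5: conclusion.}
By \eqref{eq:flat} and \eqref{eq:totals}, the second part of \eqref{eq:ind} holds for $k=t+1$. For the first part, use \eqref{eq:master} with $b=a^\star$, $r=1$, $k=t+1$ and $k'$ attaining $Y$. Then \eqref{eq:stepstar}, \eqref{eq:trace} and \eqref{eq:totals} give $Y^2\le CQ\Lambda^{-5}\le Q$. This completes the induction.

Finally, take $t=Q$, $b=a^\star$, $r=1$ and $k'=Q+1$ in \eqref{eq:master}, and keep the negative term of \eqref{eq:stepstar}. The left side is nonnegative, so
\[
\frac\eta{64\Lambda}\sum_{j=1}^Q\Big(1-\frac{h^\star}{h(\mu_j)}\Big)\le CQ\Lambda^{-5}.
\]
Since $\eta=\Lambda^{-3}$, the average of the summands is at most $C/\Lambda\le1/20$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

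Two more lemmas are needed. They are proved in Section \ref{sec:ext}.

\begin{Lemma}\label{lem:ext}
Let $\Delta\in[1/T,1/2]$ and $h,u:\cA\to[\Delta,3]$, with $h$ convex. Then $\tilde h$ is convex and $12T$-Lipschitz on $\R^d$. It agrees with $h$ on $\cA_0$ and satisfies $\tilde h\ge h\circ\Pi$. Moreover,
\[
|\ln\tilde u-\ln\tilde h|\le\Lambda\,\frac{|u-h|}{u}\circ\Pi .
\]
\end{Lemma}

\begin{Lemma}\label{lem:mc}
There is a procedure that uses $\mathrm{poly}(d,\Lambda)$ standard Gaussian samples, operations and evaluations of $u$, and has the following property. For each fixed $u$ and $\gamma$, it returns accurate moments with probability at least $1-e^{-\Lambda/2}$. The matrix it returns is always symmetric.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\eps>1/2$, then $\Reg_T\le T\le2d\sqrt{DT}$. So assume $\eps\le1/2$. Then $1/T\le\eps\le\Delta_\ell$ for $\ell\le J$. Also $\Delta_{J+1}\le\eps$ and $J\le\Lambda$.

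Let $f^\star(x)=\min_{a\in\cA_0}f(x,a)$. The minimum exists because $\cA_0$ is a compact subset of the interior of $\cA$. Convexity gives $f^\star(x)\le\inf_{a\in\cA}f(x,a)+1/T$, so it suffices to bound the regret against $f^\star$.

Below, $x\sim\nu$ is independent of the run, all functions are evaluated at $x$, and probabilities are over both $x$ and the run. Steps 1 and 2 concern stages that are completed within $T$ rounds.

\medskip
\emph{Step 1: one stage.}
Let $G_\ell=\{|V_\ell-f^\star|\le\Delta_\ell\}$. The event $G_1$ is certain. Say that stage $\ell$ \emph{succeeds} if it accepts and $G_{\ell+1}$ holds. Fix $\ell$, write $\Delta=\Delta_\ell$, and let $h$ be the shifted loss \eqref{eq:h} of this stage. By Lemma \ref{lem:ext}, $\tilde h$ satisfies the hypotheses on the function in Theorem \ref{thm:newton}, with $h^\star=\min_{\cA_0}h$.

Proposition \ref{prop:est} and Lemma \ref{lem:ext} give
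\[
\E\,\delta_k^2\le7\Lambda^2\Big(\frac{\eps}{m(k)\Delta}+\frac{\eps_0^2}{\Delta^2}\Big).
\]
By \eqref{eq:sums} and Markov's inequality, condition \eqref{eq:budget} fails with probability at most $7\Lambda^{17}(\Lambda\eps/\Delta+2Q\eps_0^2/\Delta^2)$.

The Gaussian samples of each step are independent of $x$ and of the functions and Gaussians to which they are applied. Hence the probability that some moments at $x$ are not accurate is at most $Q\Lambda e^{-\Lambda/2}\le1/T\le\eps/\Delta$.

For the estimate $u$ of part (2) of the stage, put
\[
\xi_\ell=\frac1Q\sum_{k=1}^Q\frac{|u(b_k)-h(b_k)|}{u(b_k)} .
\]
Proposition \ref{prop:est} gives
\begin{equation}\label{eq:xi}
\E\,\xi_\ell^2\le7\big(\eps/\Delta+\eps_0^2/\Delta^2\big).
\end{equation}

Suppose that $G_\ell$ and \eqref{eq:budget} hold, that all moments are accurate, and that $\xi_\ell\le1/20$. On $G_\ell$ we have $h^\star=f^\star-V_\ell+2\Delta\in[\Delta,3\Delta]$. Since $h^\star\le h(b_k)\le\tilde h(\mu_k)$, Theorem \ref{thm:newton} places the average of $h^\star/h(b_k)$ in $[19/20,1]$. Moreover, $|h^\star/u-h^\star/h|\le|u-h|/u$ at each $b_k$. Therefore $h^\star/\bar u\in[0.9,1.05]$, and so
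\[
|\bar u-h^\star|\le h^\star/6\le\Delta/2 .
\]
Thus the stage accepts. As $V_{\ell+1}-f^\star=\bar u-h^\star$, it also succeeds. Using $Q\le2d^2\Lambda^{18}$, we have shown that
\begin{equation}\label{eq:fail}
\P(G_\ell\text{ holds and stage $\ell$ does not succeed})\le C\Lambda^{18}\frac\eps{\Delta_\ell}+C\Big(\Lambda^{18}\frac{d\eps_0}{\Delta_\ell}\Big)^2 .
\end{equation}

\medskip
\emph{Step 2: the cost of a failure.}
Fix $\ell\le J+1$. Let $\iota$ be the first stage before $\ell$ that does not succeed, with $\iota=\ell$ if there is none. Then $G_\iota$ holds, and \eqref{eq:drift} gives $|V_\ell-f^\star|\le5\Delta_\iota$. By \eqref{eq:fail} and $\min\{1,y^2\}\le y$ for $y\ge0$,
\[
\E\,\Delta_\iota\le\Delta_\ell+Cr_0,\qquad r_0\coloneqq\Lambda^{19}(\eps+d\eps_0).
\]

Suppose stage $i$ accepts, whether or not it succeeds. Its output $\psi$ is a convex combination of the points $b_k$, and $f\le V_i-2\Delta_i+h$. Hence
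\[
f(\phi_{i+1})\le V_i-2\Delta_i+\frac{\bar u}Q\sum_{k=1}^Q\frac{h(b_k)}{u(b_k)}\le V_{i+1}+4\Delta_i\xi_i .
\]
The last accepting stage $i<\ell$ has $i\ge\iota-1$, $\phi_{i+1}=\phi_\ell$ and $V_{i+1}=V_\ell$. Therefore
\[
f(\phi_\ell)-f^\star\le13\Delta_\iota+4\sum_{i<\ell}\Delta_i\xi_i\mathbf 1\{\xi_i>1\}.
\]
This also holds when no stage has accepted, since then $\iota=1$. By \eqref{eq:xi},
\[
\Delta_i\,\E[\xi_i\mathbf 1\{\xi_i>1\}]\le\Delta_i\min\big\{\E\xi_i^2,(\E\xi_i^2)^{1/2}\big\}\le C(\eps+\eps_0).
\]
Combining these bounds yields
\begin{equation}\label{eq:incumbent}
\E[f(\phi_\ell)-f^\star]+\E|V_\ell-f^\star|\le C(\Delta_\ell+r_0).
\end{equation}

\medskip
\emph{Step 3: the regret.}
Each round of stage $\ell$ belongs to a call $\textsc{Estimate}(\pi,n)$ with $n\ge n_\ell$, so that $\cE(n)\le\Delta_\ell^2+\eps_0^2$. Its context is independent of the past. Since $f-f^\star\le h+|V_\ell-f^\star|$, its expected regret is at most
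\[
\E[\Delta_\ell h/u^i]+\E|V_\ell-f^\star|+\E[f(\phi_\ell)-f^\star]\le C(\Delta_\ell+r_0),
\]
by Proposition \ref{prop:est} and \eqref{eq:incumbent}. (If $n>T$, only $i=0$ is reached, and $h/u^0\le1$.) Each round after stage $J$ has expected regret at most $Cr_0$.

By \eqref{eq:sums}, stage $\ell$ lasts at most $\Lambda(Q\Lambda+1)n_\ell\le C\Lambda^{20}d^2D/(\eps\Delta_\ell)$ rounds. Thus
\[
\E[\Reg_T]\le1+C\Lambda^{21}d^2D/\eps+CTr_0 .
\]
The choice $\eps=d\sqrt{D/T}$ gives the stated bound.

\medskip
\emph{Step 4: computation.}
There are at most $J(Q+1)\Lambda\le Cd^2\Lambda^{20}$ oracle calls. Once $V_\ell(x)$ is known, evaluating any estimate of stage $\ell$ at $(x,a)$ takes at most $\Lambda$ evaluations of oracle outputs. Rerunning a stage at $x$ takes at most $Q\Lambda$ uses of Lemma \ref{lem:mc}, each followed by linear algebra in dimension $d$. Processing the stages in order therefore takes $\mathrm{poly}(d,\Lambda)$ operations.
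\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $\sigma=8\ln(48T)/d\in[1/d,1/4]$. For a unit vector $\theta$, define the cone $K_\theta=\{a:\ip a\theta>\sqrt\sigma|a|\}$.

\medskip
\emph{Step 1: directions.}
Let $L=\lceil16Td\log_2(5d)\rceil$. We claim that there is a list $\Theta$ of $L$ unit vectors such that each point lies in at most $L/(8T)$ of the cones $K_\theta$.

Take a $\sqrt\sigma/2$-net of the sphere with at most $(5d)^d$ points, and draw the members of $\Theta$ independently and uniformly. For a net point $y$, we have $\P(\ip y\theta>\sqrt\sigma/2)\le e^{-d\sigma/8}=1/(48T)$. By Chernoff's bound, the number of such $\theta\in\Theta$ reaches $L/(8T)$ with probability at most $2^{-L/(8T)}\le(5d)^{-2d}$. A union bound over the net proves the claim.

\medskip
\emph{Step 2: functions.}
Let $r=\sqrt{1+2\sigma}$, and define
\[
g_0(a)=\tfrac12|a|^2,\qquad g_\theta(a)=\tfrac12|a|^2-\tfrac12(r-|a-\theta|)_+^2 .
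\]
Up to an affine term, $g_\theta(a)$ equals $w(|a-\theta|)$, where $w(y)=\frac12y^2-\frac12(r-y)_+^2$ is convex and increasing. So $g_\theta$ is convex. It takes values in $[-1,1]$ on $\cA$, and $g_\theta(\theta)=-\sigma$.

If $a\notin K_\theta$, then $|a-\theta|^2\ge|a|^2-2\sqrt\sigma|a|+1\ge1-\sigma$. Thus $r-|a-\theta|\le2\sigma$, and
\begin{equation}\label{eq:hidden}
0\le g_0(a)-g_\theta(a)\le2\sigma^2,\qquad g_\theta(a)-g_\theta(\theta)\ge\sigma/2\qquad(a\notin K_\theta).
\end{equation}

Let $\nu$ be uniform on $m=\lfloor\ln M/\ln L\rfloor\ge1$ contexts. Put $n=\lfloor T/(2m)\rfloor\ge d^4/4$ and $\alpha=1/(16\sigma^2\sqrt n)\le1/4$. Let $\cF$ consist of the functions $f(x,a)=\frac12+\alpha g_{\theta_x}(a)$, with one $\theta_x\in\Theta$ for each context. Then $|\cF|\le L^m\le M$.

\medskip
\emph{Step 3: change of measure.}
Fix a context $x$ and the parameters of all other contexts. Write $\P_\theta$ and $\P_0$ for the laws of the run when $x$ has the function $g_\theta$ and $g_0$, respectively. Let $S_\theta$ be the event that $x$ occurs at least $n$ times and that the first $n$ actions at $x$ avoid $K_\theta$.

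By Chebyshev's inequality, $x$ occurs at least $n$ times with probability at least $7/8$. By Step 1, the actions of any run meet at most $L/8$ of the cones. So the average of $\P_0(S_\theta)$ over $\Theta$ is at least $3/4$.

Let $\P'_\theta$ be the law obtained by using $g_\theta$ at $x$ for actions outside $K_\theta$ during the first $n$ visits, and $g_0$ at $x$ otherwise. The runs under $\P_\theta$ and $\P_\theta'$ can be coupled, with the same contexts, to agree until an action at $x$ enters $K_\theta$ or $n$ visits are complete. Hence $\P'_\theta(S_\theta)=\P_\theta(S_\theta)$.

All means lie in $[1/4,3/4]$. The chain rule and \eqref{eq:hidden} give
\[
\mathrm{KL}(\P_0\|\P'_\theta)\le\tfrac{16}3\,n\,(2\alpha\sigma^2)^2\le\tfrac18 .
\]
By Pinsker's inequality, the average of $\P_\theta(S_\theta)$ is at least $1/2$.

On $S_\theta$, the regret at $x$ is at least $n\alpha\sigma/2$. Summing over contexts and averaging over all parameters, the expected regret is at least $m\sqrt n/(64\sigma)$. This is at least $c\,d\sqrt{mT}/\ln(48T)$, and $m\ge c\ln M/\ln(2dT)$. \qed

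\section{Proofs of technical results}

We use the elementary inequality
\begin{equation}\label{eq:log}
\ln y\le(1+\ln y)(1-1/y),\qquad y\ge1,
\end{equation}
which is a rearrangement of $\ln y\le y-1$. Write $\bar h=\min\{h(\mu+P^{-1/2}Z),N\}$. Since $W_{h,s}\le\Lambda-1$, \eqref{eq:log} implies
\begin{equation}\label{eq:slope}
\E\frac{\bar h}{\bar h+s}\ge\frac{\E W_{h,s}(Z)}\Lambda,\qquad s\in[\Delta,4N].
\end{equation}
For $h$ as in Theorem \ref{thm:newton}, the function $W=W_{h,s}$ is bounded and Lipschitz. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\ip{\nabla W(Z)}{F(Z)}=\E\big[W(Z)\big(\ip Z{F(Z)}-\operatorname{div}F(Z)\big)\big]
\end{equation}
for locally Lipschitz fields $F$ whose derivatives grow at most polynomially. In particular, the exact moments satisfy
\begin{equation}\label{eq:stein}
g=\E\nabla W,\qquad\tr H=\E\ip{\nabla W}Z,\qquad Hv=\E[Z\ip{\nabla W}v].
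\end{equation}

\subsection{Proof of Lemma \ref{lem:step}}\label{sec:step}

Let $X=\mu+P^{-1/2}Z$, and let $W=W_{h,s}$ with $\E W=1/4$. The hypotheses give
\[
\E h(X)\le3+12T\rho(2\sqrt Q+\sqrt d)\le N\Lambda^{-2}.
\]
Hence $h(\mu)\le N$ by Jensen's inequality, and $\P(h(X)\ge N)\le\Lambda^{-2}$ by Markov's inequality. By convexity, $h(X)\ge h(\mu)$ on a half-space of probability $1/2$. Thus $\frac12\ln(1+h(\mu)/s)\le\frac14$, which implies $h(\mu)\le s$.

Let $b$ satisfy the hypotheses of \eqref{eq:stepb}. Both $a^\star$ and $\mu$ do. Put $v=P^{1/2}(b-\mu)$ and $A_v=\ip{\nabla W(Z)}{Z-v}$. By convexity of $h$, almost surely
\begin{equation}\label{eq:A}
A_v\ge\mathbf 1\{h(X)<N\}\,\frac{h(X)-h(b)}{h(X)+s}\ge-2 .
\end{equation}
The same bound holds for $A_0$, which corresponds to $b=\mu$. By \eqref{eq:stein},
\[
\E A_0=\tr H,\qquad\E A_v=\tr H-\ip gv,\qquad Hv=\E[Z(A_0-A_v)].
\]

We now bound $|Hv|$. Fix a unit vector $e$, and let $\kappa(z)=(|\ip ez|-\Lambda)_+$. Since $A_v+2\ge0$ and $\E Z=0$,
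\[
\big|\E[\ip eZA_v]\big|\le\E\big[|\ip eZ|(A_v+2)\big]\le\Lambda(\E A_v+2)+\E[\kappa(Z)(A_v+2)].
\]
Apply \eqref{eq:ibp} with $F(z)=\kappa(z)(z-v)$ to get
\[
\E[\kappa A_v]=\E\big[W\big(\kappa\cdot(\ip Z{Z-v}-d)-\ip{\nabla\kappa}{Z-v}\big)\big].
\]
The integrand vanishes unless $|\ip eZ|>\Lambda$. By Cauchy--Schwarz,
\[
\E[\kappa(A_v+2)]\le C\Lambda(d+|v|)e^{-\Lambda^2/4}\le\tfrac12 .
\]
The same estimates apply to $A_0$. Taking the supremum over $e$ gives
\[
|Hv|\le\Lambda(\tr H+\E A_v+5).
\]
Now $v^\top H_+v\le|v||Hv|$ and $\lambda|v|/2\le\Lambda^{-3}$. Therefore
\begin{equation}\label{eq:qb}
\begin{aligned}
q(b)/\eta&\le\tr H-\E A_v+\Lambda^{-2}(\tr H+\E A_v+5)\\
&\le2\tau-(1-\Lambda^{-2})\E A_v+5\Lambda^{-2}.
\end{aligned}
\end{equation}
Since $\E A_v\ge-2$, this proves \eqref{eq:stepb}.

For $b=a^\star$, \eqref{eq:A} gives $\E A_v\ge0$ and $\E A_v\ge U-\Lambda^{-2}$, where
\[
U=\E\frac{\bar h-h^\star}{\bar h+s}.
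\]
If $s\ge8\Lambda h^\star$, then \eqref{eq:slope} gives $U\ge\frac1{4\Lambda}-\frac{h^\star}s\ge\frac1{8\Lambda}$. Otherwise, we use that the integrand is nonnegative and increasing in $\bar h$, and that $\bar h\ge h(\mu)$ with probability at least $1/2$. This gives
\[
U\ge\frac{h(\mu)-h^\star}{2(h(\mu)+s)}\ge\frac{h(\mu)-h^\star}{4s}\ge\frac{h(\mu)-h^\star}{32\Lambda h^\star}.
\]
In both cases $U\ge(1-h^\star/h(\mu))/(32\Lambda)$. Substituting into \eqref{eq:qb} proves \eqref{eq:stepstar}. \qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{sec:stable}

For a unit vector $e$ and a symmetric matrix $S$, we have $\E\ip eZ^2=1$ and $\E(Z^\top SZ-\tr S)^2=2\|S\|_F^2$. So every square-integrable $Y$ satisfies
\begin{equation}\label{eq:bessel}
|\E[YZ]|\le\|Y\|_{L^2},\qquad\|\E[Y(ZZ^\top-I)]\|_F\le\sqrt2\,\|Y\|_{L^2}.
\end{equation}
Let $s$ be the scale of the exact moments of $h$. Then $\E W_{h,s}^2\le\Lambda/4$, which gives the bounds on $|g|$ and $\|H\|_F$. For a unit vector $y$, we have $|\ip{\nabla W_{h,s}}{P^{1/2}y}|\le12T/\Delta\le12T^2$ almost everywhere. By \eqref{eq:stein} and \eqref{eq:bessel}, $\|HP^{1/2}\|\le12T^2$.

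Let $\hat s$ be the scale of the accurate moments of $u$, and put $\zeta=\delta+1/Q$. By \eqref{eq:bessel}, it suffices to show that
\[
\|W_{u,\hat s}-W_{h,s}\|_{L^2}\le C\Lambda\zeta .
\]
This is immediate if $\zeta\ge1/8$, so assume $\zeta<1/8$.

The map $t\mapsto\ln(1+\min\{e^t,N\}/\hat s)$ is $1$-Lipschitz. Hence $\|W_{u,\hat s}-W_{h,\hat s}\|_{L^2}\le\delta$. Setting $w(t)=\E W_{h,e^t}$, we deduce that $|w(\ln\hat s)-1/4|\le\zeta$. By \eqref{eq:slope}, $(\ln w)'\le-1/\Lambda$ on $[\ln\Delta,\ln(4N)]$. Therefore
\[
|\ln\hat s-\ln s|\le\Lambda\,|\ln(4w(\ln\hat s))|\le8\Lambda\zeta .
\]
Since $|W_{h,\hat s}-W_{h,s}|\le|\ln\hat s-\ln s|$ pointwise, the claim follows. \qed

\subsection{Proofs of Lemmas \ref{lem:ext} and \ref{lem:mc}}\label{sec:ext}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
The relations between $\tilde h$ and $h$ follow from the definition. The perspective $G(a,t)=t\,h(a/t)$ is jointly convex on $\{t>0,\ a\in t\cA\}$. For fixed $a$, it is defined for all $t\ge t_0\coloneqq(1-1/T)p(a)$. Its slope between $t_0$ and $p(a)$ is at least $-3T$, because $0\le h\le3$. By convexity, $t\mapsto G(a,t)+3T(t-1)$ is nondecreasing for $t\ge p(a)$. Hence
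\[
\tilde h(a)=\min_{t\ge p(a)}\big(G(a,t)+3T(t-1)\big).
\]
This is a partial minimum of a convex function over a convex set, so $\tilde h$ is convex.

Since $\cA_0$ contains the ball of radius $1/2$, we have $p(a)\le1+2|a|$. Thus $\tilde h(a)\le6T+12T|a|$. A convex function on $\R^d$ with this growth is $12T$-Lipschitz.

Multiplying two positive numbers by a common positive factor and adding a common nonnegative term cannot increase their logarithmic distance. So $|\ln\tilde u-\ln\tilde h|\le|\ln u-\ln h|\circ\Pi$. If $h\ge u$, then $\ln(h/u)\le(h-u)/u$. If $h<u$, then \eqref{eq:log} gives $\ln(u/h)\le(1+\ln(3T))(u-h)/u$. Both are at most $\Lambda|u-h|/u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mc}]
Take a grid of $[\Delta,4N]$ with spacing at most $1/(4Q)$ in $\ln s$. It has $O(Q\Lambda)$ points. At each grid point, estimate $\E W_{u,s}$ and all entries of \eqref{eq:moments} by averages over $\lceil Cd^2Q^2\Lambda^3\rceil$ Gaussian samples. Each summand has subexponential norm $O(\Lambda)$. By Bernstein's inequality, each average is within $1/(4dQ)$ of its mean with probability at least $1-2e^{-\Lambda}$. All of them are within this distance with probability at least $1-e^{-\Lambda/2}$.

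Return the estimates at the grid point whose estimate of $\E W_{u,s}$ is closest to $1/4$. Since $\E W_{u,s}$ is $1$-Lipschitz in $\ln s$, some grid point has its mean within $1/(4Q)$ of $1/4$. On the event above, the selected point therefore has its mean within $3/(4Q)$ of $1/4$, and the returned moments are accurate.
\end{proof}

\subsection{Proof of Example \ref{ex:ls}}\label{sec:ls}

For $g\in\cF$, the variable $(g(x,a)-y)^2-(f(x,a)-y)^2$ lies in $[-1,1]$. Its mean is $R(g)=\E(g-f)^2$ and its variance is at most $4R(g)$. By Bernstein's inequality and a union bound, the following holds with probability at least $1-\delta$: for every $g\in\cF$, the sample mean is within $R(g)/2+C\ln(2|\cF|/\delta)/n$ of $R(g)$. On this event, the least squares estimate satisfies
\[
R(\hat f)\le3\min_{g\in\cF}R(g)+C\ln(2|\cF|/\delta)/n .
\]
Integrating over $\delta$ gives (H.\ref{as:oracle}). \qed

\begin{thebibliography}{99}

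\bibitem{AL} N.~Abe and P.~M. Long, \emph{Associative reinforcement learning using linear probabilistic concepts}, ICML, 1999.

\bibitem{AFHKR} A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin, \emph{Stochastic convex optimization with bandit feedback}, SIAM J. Optim., 23 (2013).

\bibitem{ALPT} A.~Akhavan, K.~Lounici, M.~Pontil, and A.~B. Tsybakov, \emph{Contextual continuum bandits: static versus dynamic regret}, arXiv preprint, 2024.

\bibitem{BJLR} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff, \emph{Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret}, arXiv:2611.33531, 2026.

\bibitem{BLS} A.~Bakhtiari, T.~Lattimore, and C.~Szepesv\'ari, \emph{Thompson sampling for bandit convex optimisation}, COLT, 2025.

\bibitem{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song, \emph{Private and continual release of statistics}, ACM Trans. Inf. Syst. Secur., 14 (2011).

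\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, \emph{Differential privacy under continual observation}, STOC, 2010.

\bibitem{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J. Mayo, \emph{Online Newton method for bandit convex optimisation}, COLT, 2024.

\bibitem{FHQR} D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin, \emph{Online estimation via offline estimation: an information-theoretic framework}, NeurIPS, 2024.

\bibitem{FKQR} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin, \emph{The statistical complexity of interactive decision making}, arXiv:2112.13487, 2021.

\bibitem{FR} D.~J. Foster and A.~Rakhlin, \emph{Beyond UCB: optimal and efficient contextual bandits with regression oracles}, ICML, 2020.

\bibitem{L20} T.~Lattimore, \emph{Improved regret for zeroth-order adversarial bandit convex optimisation}, Math. Stat. Learn., 2020.

\bibitem{Lbook} T.~Lattimore, \emph{Bandit convex optimisation}, arXiv:2402.06535.

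\bibitem{LG} T.~Lattimore and A.~Gy\"orgy, \emph{A second-order method for stochastic bandit convex optimisation}, COLT, 2023.

\bibitem{LM} O.~Levy and Y.~Mansour, \emph{Optimal regret for policy optimization in contextual bandits}, arXiv:2602.13700, 2026.

\bibitem{QZ} H.~Qin and C.~Zhang, \emph{Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits}, arXiv:2602.09456, 2026.

\bibitem{RH} N.~Rajaraman and Y.~Han, \emph{The price of hidden curvature: improved lower bounds for bandit convex optimization}, arXiv:2607.18652, 2026.

\bibitem{RL} A.~Risteski and Y.~Li, \emph{Algorithms and matching lower bounds for approximately-convex optimization}, NeurIPS, 2016.

\bibitem{SX} D.~Simchi-Levi and Y.~Xu, \emph{Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability}, Math. Oper. Res., 47 (2022).

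\bibitem{ST} A.~Smith and A.~Thakurta, \emph{(Nearly) optimal algorithms for private online learning in full-information and bandit settings}, NeurIPS, 2013.

\bibitem{STZ} L.~Szpruch, T.~Treetanthiploet, and Y.~Zhang, \emph{$\epsilon$-policy gradient for online pricing}, arXiv preprint, 2024.

\bibitem{XZ} Y.~Xu and A.~Zeevi, \emph{Upper counterfactual confidence bounds: a new optimism principle for contextual bandits}, arXiv:2007.07876, 2020.

\bibitem{ZFLM} Y.~Zhu, D.~J. Foster, J.~Langford, and P.~Mineiro, \emph{Contextual bandits with large action spaces: made practical}, ICML, 2022.

\end{thebibliography}

\end{document}
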